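\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Pa}{\mathcal P_\alpha}
\newcommand{\Ua}{\mathcal U_\alpha}
\newcommand{\F}{\mathcal F}
\newcommand{\hI}{\widehat I}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Unbiased Mutual Information Estimation over H\"older Classes:\\
Sharp Thresholds and Sample Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when mutual information can be estimated from samples with no bias
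at all, if the number of samples may be random. The pair $(X,Y)$ lies in the
$d$-dimensional unit cube, the law of $X$ is arbitrary, and the conditional
density of $Y$ given $X$ is $\alpha$-H\"older with known positive upper and
lower bounds. We prove that an unbiased estimator with finite variance and
finite expected sample size exists if and only if $\alpha>d/4$. For
$\alpha\ge d/4$, $2\le p\le\infty$ and $r>0$, an unbiased estimator in $L^p$
whose sample size has a finite $r$th moment exists if and only if
$r(1-1/p)<4\alpha/(4\alpha+d)$. The lower bound covers the boundary case,
permits data-dependent stopping, and requires no uniformity of the moments
over the class. For $\alpha>d/4$, an expected budget of $T$ samples gives
zero bias and variance at most $V/T+o(1/T)$, where $V/T$ is the variance of
Monte Carlo with known densities.
\end{abstract}

\section{Introduction}

The mutual information (MI) of two random vectors,
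\[
 I=\E\,\varphi(X,Y),\qquad
 \varphi(x,y)=\log\frac{\pi_{Y\mid X}(y\mid x)}{\pi_Y(y)},
\]
is a basic measure of dependence and the usual objective in Bayesian
experimental design \citep{lindley}. If both densities are known, averaging
$\varphi$ over $T$ samples gives an unbiased estimate with variance $V/T$,
where $V=\Var\varphi(X,Y)$. Independent runs can then be pooled without any
error floor. We ask whether this remains possible when only samples are
available.

Nearest-neighbor and variational estimators \citep{ksg,nwj} are biased in
general. Even on a finite alphabet, no estimator with a fixed sample size is
unbiased \citep{paninski}. Random sample sizes give unbiased estimators of
discrete entropy \citep{mss} and of some generalized mutual informations
\citep{aznag}. Randomized telescoping sums are a general tool for removing
bias \citep{mcleish,rheeglynn,blanchet}. Multilevel estimators of MI and of
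its design gradient were developed by \citet{goda1,goda2}, and they evaluate
the likelihood.

Among sample-based methods, \citet{lbm} and \citet{li} fit the two densities
by transport maps on $N$ training samples and average the fitted log ratio
over $M$ further samples. \citet{li} allows $X$ to have any law and assumes
that $\pi_{Y\mid X}$ is positive and $\alpha$-H\"older in its $d$ arguments,
with $\alpha>d/2$. The conditional bias is a difference of two
Kullback--Leibler errors, and the mean squared error is
$O(M^{-1}+N^{-4\alpha/(2\alpha+d)})$. This is $O(1/T)$ for a suitable
sublinear $N$, and the error has exponential tails.

For integral functionals of a smooth density, root-$T$ estimation is known to
extend down to smoothness $d/4$ \citep{bickelritov,birgemassart,laurent}.
For doubly robust functionals there are related estimators that need no
smoothness of the covariate density \citep{lmnr,neweyrobins,mcclean}. These
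methods make the bias small but do not remove it. The accompanying minimax
lower bounds exclude, by averaging, unbiased estimators with uniformly
bounded variance and expected sample size when $\alpha<d/4$. For
$\alpha\ge d/4$ those bounds are of order $T^{-1/2}$, and averaging gives no
contradiction. Obstructions to unbiasedness in singular models were found by
\citet{liubrown}. For functions of the bias of one coin, \citet{nacuperes}
and \citet{hnp} relate the tail of the sample size to the smoothness of the
function. In our problem the integrand is analytic, and the tail is governed
by the smoothness of the unknown density.

\subsection{Contribution}

We work in the model of \citet{li}, with any $\alpha>0$, and put
\[
 \gamma=\frac{4\alpha}{4\alpha+d}.
\]
Let $2\le p\le\infty$ and $r>0$. We prove that an unbiased estimator in $L^p$
whose sample size has a finite $r$th moment cannot exist if
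$r(1-1/p)\ge\gamma$. For $\alpha\ge d/4$ we construct one whenever
$r(1-1/p)<\gamma$, with bounds uniform over the law of $X$.

These results show how far the guarantees of \citet{li} can be improved with
respect to bias. If the budget $T$ is imposed in expectation, the bias can be
removed entirely, the condition $\alpha>d/2$ can be weakened to $\alpha>d/4$,
and the variance is at most $V/T+o(1/T)$. The condition cannot be weakened to
$\alpha=d/4$. The exponential tails cannot be kept at any smoothness: every
unbiased estimator with finite expected sample size has an infinite moment of
order $\max\{2,1+4\alpha/d\}$ somewhere in the class. Our construction keeps
the split between training and evaluation, but uses ridge regressions in
place of transport maps.

Section~\ref{sec:setup} gives the model, Section~\ref{sec:lower} the lower
bound, and Section~\ref{sec:upper} the construction.
Section~\ref{sec:alloc} treats the allocation of the budget, and
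Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Problem setup and preliminaries}\label{sec:setup}

\subsection{Model}

Let $X\in[0,1]^{d_x}$ and $Y\in[0,1]^{d_y}$, with $d_x,d_y\ge1$ and
$d=d_x+d_y$. For $\alpha>0$ put $m_\alpha=\lceil\alpha\rceil-1$. The norm
$\|f\|_{\mathcal H^\alpha}$ is the sum of the supremum norms of the
derivatives of order at most $m_\alpha$ and of the
$(\alpha-m_\alpha)$-H\"older seminorms of the derivatives of order
$m_\alpha$. Fix $0<c<1<B$ and $L_0>1$.

\begin{definition}[Model classes]
The class $\Pa$ consists of the laws
$P(dx,dy)=\mu_X(dx)\,\pi_{Y\mid X}(y\mid x)\,dy$, where $\mu_X$ is any Borel
probability measure and $\pi_{Y\mid X}$ is a conditional density with
\[
 \|\pi_{Y\mid X}\|_{\mathcal H^\alpha([0,1]^d)}\le L_0,
 \qquad c\le\pi_{Y\mid X}\le B .
\]
The subclass $\Ua$ consists of the laws under which $X$ and $Y$ are both
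uniform. We identify its members with their joint densities $f$. By the
Arzel\`a--Ascoli theorem, $\Ua$ is compact in the supremum norm.
\end{definition}

\subsection{Sequential estimators}

Let $(X_i,Y_i)_{i\ge1}$ be i.i.d.\ with law $P$, let $U$ be an independent
uniform random seed, and let $\F_m$ be generated by $U$ and the first $m$
pairs.

\begin{definition}[Unbiased sequential estimator]
A sequential estimator is a stopping time $\tau$ for $(\F_m)$, called the
sample size, together with an $\F_\tau$-measurable real random variable
$\hI$. It is unbiased on a class if, for every $P$ in that class,
$\tau<\infty$ almost surely, $\E_P|\hI|<\infty$, and $\E_P\hI=I(P)$.
\end{definition}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and
$\|\cdot\|_{p,P}$ when the law must be shown. The Euclidean norm is
$|\cdot|$. In the upper bounds, constants hidden by $\lesssim$ may depend on
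the class parameters, the moment orders and the fixed tuning constants. They
do not depend on $P$, the sample sizes or the resolution $k$ introduced below.

\section{A lower bound for unbiased estimators}\label{sec:lower}

\begin{theorem}[Moment obstruction]\label{thm:lower}
Let $\alpha>0$, $2\le p\le\infty$ and $r>0$ satisfy $r(1-1/p)\ge\gamma$. For
every sequential estimator that is unbiased on $\Ua$, the set
\[
 \bigl\{f\in\Ua:\ \E_f\tau^r<\infty\ \text{ and }\ \|\hI\|_{p,f}<\infty\bigr\}
\]
is meager in $\Ua$ for the supremum norm. In particular, one of the two
quantities is infinite at some $f\in\Ua$.
\end{theorem}

The proof uses the random-sign perturbations of \citet{bickelritov} and
\citet{birgemassart}. They raise MI on average by order $n^{-\gamma}$ and
take about $n$ samples to detect. An unbiased estimator must reproduce this
change in its mean, although it rarely reads $n$ samples. A bound on the
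distance between the $n$-sample laws is therefore too crude. We bound the
likelihood ratio at the stopping time itself, and find that the mean can move
by at most a constant times $\|(\tau\wedge n)/n\|_q$, where $q$ is conjugate
to $p$. The norm is taken under the unperturbed law, which does not depend on
$n$. Dominated convergence then shows that it is $o(n^{-\gamma})$, even in
the boundary case. The details are in Appendix~\ref{app:lower}.

\section{Unbiased estimation via a random training size}\label{sec:upper}

We first write MI as a functional of a regression function. We then train a
score whose conditional bias is of second order, and remove the remaining
bias by randomizing the training size.

\subsection{Regression representation and the ridge fit}

From two pairs $(X,Y),(X',Y')$ and an independent fair sign $W$, form a
\emph{labeled point} $(Z,W)$, with $Z=(X,Y)$ if $W=1$ and $Z=(X,Y')$ if
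$W=-1$. Let $\tilde\nu$ be its law and $\nu$ the law of $Z$. Then
\[
 \E[W\mid Z]=u(Z),\qquad
 u=\frac{\pi_{Y\mid X}-\pi_Y}{\pi_{Y\mid X}+\pi_Y},\qquad
 \frac{dP}{d\nu}=1+u,\qquad \varphi=\log\frac{1+u}{1-u}.
\]
Integration in $x$ shows that $\pi_Y$ satisfies the same bounds as
$\pi_{Y\mid X}$. Hence $\|u\|_{\mathcal H^\alpha}\lesssim1$ and
$|u|\le\varrho_0:=(B-c)/(B+c)$. Moreover,
\begin{equation}\label{eq:g}
 I=\int g(u)\,d\nu,\qquad
 g(v)=(1+v)\log\frac{1+v}{1-v}=\sum_{l\ge1}g_lv^l,
\end{equation}
where $g_{2i+1}=g_{2i+2}=2/(2i+1)$ for $i\ge0$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\nu$ for the inner product and
norm of $L^2(\nu)$.

Fix a degree $D$. Let $n\ge4$, put $\ell=\log n$, and let $k\le n$ be a power
of $2^d$, possibly $1$. Consider all dyadic partitions of $[0,1]^d$ into at
most $k$ cubes. For each cube, take the monomials of degree at most $D$ in
the coordinates that rescale it to $[0,1]^d$, extended by zero outside the
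cube. Let $\Phi(z)$ be the vector of all these functions. From $n$ labeled
points compute
\[
 A=\ell^3\,\mathrm{Id}+\sum_{i=1}^n\Phi(Z_i)\Phi(Z_i)^\top,\qquad
 \tilde u=\Phi^\top A^{-1}\sum_{i=1}^nW_i\Phi(Z_i).
\]
Let $\hat u$ be $\tilde u$ clipped to $[-\varrho,\varrho]$, where
$\varrho=(1+\varrho_0)/2<1$. Define
\begin{equation}\label{eq:delta}
 \bar b=\ell^2\bigl(k^{-\alpha/d}+n^{-1/2}\bigr),\qquad
 \delta(n,k)=\bar b^2+\frac{\sqrt k}{n}.
\end{equation}

\begin{lemma}[Error decomposition for an arbitrary design]\label{lem:ridge}
Let $P\in\Pa$ and $D\ge m_\alpha$. Then $\hat u-u=b+\xi$ for random functions
$b,\xi$ determined by $P$ and the $n$ labeled points, such that for every
$2\le p<\infty$ and every fixed $w\in L^2(\nu)$,
\[
 \bigl\|\|b\|_\nu\bigr\|_p\lesssim\bar b,\qquad
 \|\langle w,\xi\rangle\|_p\lesssim\frac{\|w\|_\nu}{\sqrt n},\qquad
 \bigl\|\|\xi\|_\nu\bigr\|_p\lesssim\sqrt{k/n}.
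\]
\end{lemma}

The coarse cubes do not enlarge the span of $\Phi$. They give $u$ a
representation with small coefficients, so that the penalty causes little
bias even where $\nu$ is singular.

\subsection{A score with second-order bias}

Compute $m=\lceil\ell^2\rceil$ such fits from independent batches of $n$
labeled points, and write $\hat{\mathbf u}=(\hat u_1,\dots,\hat u_m)$. Define
\begin{equation}\label{eq:score}
 G(\mathbf v)=\sum_{l=1}^mg_l\,v_1\cdots v_l,\qquad
 s(z,w)=G(\hat{\mathbf u}(z))
 +\sum_{i=1}^m\partial_iG(\hat{\mathbf u}(z))\,\bigl(w-\hat u_i(z)\bigr).
\end{equation}
This combines double cross-fitting \citep{neweyrobins} with the use of
independent estimates in the terms of a Taylor expansion
\citep[as in][]{koltchinskii}. The ideal score is
$s_*(z,w)=g(u(z))+g'(u(z))(w-u(z))$, that is,
\begin{equation}\label{eq:ideal}
 s_*(z,1)=2\varphi(z)+2,\qquad s_*(z,-1)=-2e^{\varphi(z)}.
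\end{equation}
Its mean is $I$; this is the variational formula of \citet{nwj} at its
optimum. Write $\tilde\nu s=\int s\,d\tilde\nu$.

\begin{proposition}[Training error]\label{prop:score}
Under the conditions of Lemma~\ref{lem:ridge}, $|s|\lesssim1$ and, for
$2\le p<\infty$,
\[
 \|\tilde\nu s-I\|_p
 +n^{-1/2}\bigl\|\|s-s_*\|_{L^2(\tilde\nu)}\bigr\|_p\lesssim\delta(n,k).
\]
\end{proposition}

\subsection{Consequences for mutual information}

For $j\ge2$, let $s_j$ be the score~\eqref{eq:score} with $n=2^j$ and a
resolution $k_j\le2^j$. To form the increment $\Delta_j$, train fresh copies
of $s_j$ and $s_{j+1}$, and average $s_{j+1}-s_j$ over $2^j$ fresh labeled
points. This uses a deterministic number $t_j\asymp j^22^j$ of pairs.

Choose $j_0\ge2$, $M\ge2$, and positive probabilities
$(\omega_j)_{j\ge j_0}$. Train $s_{j_0}$, take $M$ fresh evaluation pairs,
and independently draw $J$ with $\Pp(J=j)=\omega_j$. Following
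\citet{mcleish} and \citet{rheeglynn}, set
\begin{equation}\label{eq:est}
 \hI=\frac1{M(M-1)}\sum_{i\ne i'}
 \frac{s_{j_0}((X_i,Y_i),1)+s_{j_0}((X_i,Y_{i'}),-1)}2
 +\frac{\Delta_J}{\omega_J}.
\end{equation}
The sample size satisfies $\tau\le M+t_{j_0}+t_J$ and is independent of the
data.

\begin{theorem}[Unbiased estimators]\label{thm:upper}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\alpha\ge d/4$, $2\le p\le\infty$, $r>0$ and $r(1-1/p)<\gamma$.
There is a sequential estimator, unbiased on $\Pa$, with
$\sup_{P\in\Pa}\{\E_P\tau^r+\|\hI\|_{p,P}\}<\infty$.
\item There is one sequential estimator, depending only on $d_x$, $d_y$ and
$B/c$, that has $\E\tau<\infty$ and is unbiased on $\Pa$ for every
$\alpha>0$ and every $L_0$. Its variance is bounded on $\Pa$ whenever
$\alpha>d/4$.
\end{enumerate}
\end{theorem}

The proofs for this section are in Appendix~\ref{app:upper}. For $p=\infty$
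we split each increment further before randomizing. Since $\gamma>1/2$ is
equivalent to $\alpha>d/4$, Theorems~\ref{thm:lower} and~\ref{thm:upper}
give the following characterization.

\begin{corollary}[Sharp thresholds]\label{cor:sharp}
Consider estimators unbiased on $\Pa$, with moments required to be finite at
each $P\in\Pa$.
\begin{enumerate}[label=(\roman*)]
\item For $\alpha>0$, finite variance and finite expected sample size are
jointly attainable if and only if $\alpha>d/4$.
\item For $\alpha\ge d/4$, $2\le p\le\infty$ and $r>0$, the conditions
$\|\hI\|_p<\infty$ and $\E\tau^r<\infty$ are jointly attainable if and only
if $r(1-1/p)<\gamma$. For $r=1$ this reads $p<1+4\alpha/d$. For bounded
estimators it reads $r<4\alpha/(4\alpha+d)$.
\end{enumerate}
\end{corollary}

For example, the experiments of \citet{li} have $\alpha=d=2$. On that class,
an unbiased estimator with finite expected sample size can have a finite
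fourth moment everywhere, but not a finite fifth moment.

\section{Sample allocation}\label{sec:alloc}

By Theorem~\ref{thm:lower}, an unbiased estimator with finite variance cannot
have a bounded sample size. We therefore impose the budget in expectation.
Let $V(P)=\Var_P\varphi(X,Y)$.

\begin{theorem}[Zero bias at the Monte Carlo variance]\label{thm:alloc}
Let $\alpha>d/4$. There are constants $\kappa,C,T_0>0$, depending only on the
class parameters, such that for every $T\ge T_0$ an estimator of the
form~\eqref{eq:est} satisfies, for all $P\in\Pa$,
\[
 \E_P\hI=I(P),\qquad \E_P\tau\le T,\qquad
 \Var_P\hI\le\frac{V(P)}T+CT^{-1-\kappa}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:alloc}, takes $2^{j_0}\asymp T^\eta$ with
$1/(2\gamma)<\eta<1$. Training and the random correction together use
$O(T^\eta\log^2T)$ pairs in expectation, and the rest of the budget goes to
evaluation. Thus $M/T\to1$, as in the allocations of \citet{lbm} and
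\citet{li}.

\section{Conclusion and future work}\label{sec:conc}

For H\"older conditional densities with known positive upper and lower
bounds, MI has an unbiased estimator with finite variance and finite expected
sample size exactly when $\alpha>d/4$. In that range, unbiasedness is
compatible with the first-order variance of Monte Carlo with known densities,
but it forces an infinite moment of order $1+4\alpha/d$ somewhere in the
class. For $\alpha<d/4$, Theorem~\ref{thm:lower} still applies, but we have
not determined all attainable pairs $(p,r)$. We have also not treated moments
of order $p<2$ or the cost of computation.

\small
\normalsize

\appendix
\section{Proofs for the lower bound}\label{app:lower}

In this appendix $Z_i=(X_i,Y_i)$. We use two inequalities for a martingale
$(S_m)_{m\le n}$ with $S_0=0$ and increments $dS_m$. If $S$ is real and
$0<q\le2$, then \citep{bg}
\begin{equation}\label{eq:BG}
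 \E|S_n|^q\le C_q\,
 \E\Bigl(\sum_{m\le n}\E[(dS_m)^2\mid\F_{m-1}]\Bigr)^{q/2}.
\end{equation}
If $S$ takes values in a Hilbert space and $q\ge1$, then the square function
inequality \citep{burkholder} and Doob's inequality give
\begin{equation}\label{eq:BDG}
 \E\max_{m\le n}|S_m|^{2q}\le C_q\,\E\Bigl(\sum_{m\le n}|dS_m|^2\Bigr)^{q}.
\end{equation}
The constants depend only on $q$.

\subsection{Perturbations and the stopped likelihood ratio}

Fix $f_0\in\Ua$ with $\|f_0\|_{\mathcal H^\alpha}<L_0$ and $c<f_0<B$ on the
closed cube. Let $\psi(z)=\prod_{l=1}^d\psi_0(z_l)$, where
$\psi_0\in C_c^\infty(0,1)$ is nonzero, $|\psi_0|\le1$ and $\int\psi_0=0$.
For $1/h\in\mathbb N$, divide $[0,1]^d$ into $k=h^{-d}$ cubes
$C_j=z_j+h[0,1]^d$, and put $\psi_j(z)=\psi((z-z_j)/h)$ for $1\le j\le k$.
For $\sigma\in\{-1,1\}^k$ define
\[
 f_\sigma=f_0+\varepsilon\sum_{j=1}^k\sigma_j\psi_j,\qquad
 \varepsilon=\kappa_0h^\alpha,\qquad
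 n=\bigl\lceil\sqrt k/\varepsilon^2\bigr\rceil .
\]
The supports are disjoint, so the perturbation has H\"older norm at most
$C\kappa_0$. It integrates to zero in each coordinate. Thus we can fix
$\kappa_0>0$ such that $f_\sigma\in\Ua$ for all $\sigma$ and all small $h$.
We also assume $\varepsilon\le c/2$. Constants in this appendix may depend on
$f_0$, but not on $h$. Note that $n\asymp h^{-2\alpha-d/2}$, and so
$\varepsilon^2\asymp n^{-\gamma}$.

On $\Ua$ we have $I(f)=\int f\log f$. The second derivative of $x\log x$ is
at least $1/B$ on $[c,B]$. Averaging over the sign in each cube gives
\begin{equation}\label{eq:gap}
 2^{-k}\sum_\sigma I(f_\sigma)-I(f_0)
 \ge\frac{\varepsilon^2}{2B}\int\psi^2\gtrsim n^{-\gamma}.
\end{equation}

Let $\Pp_0$ be the law of $(U,Z_1,Z_2,\dots)$ under $f_0$. Let $\bar\Pp$ be
the law obtained by first drawing $\sigma$ uniformly and then sampling from
$f_\sigma$. Write $\E_0$ and $\bar\E$ for the expectations, and $L_m$ for the
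density of $\bar\Pp$ with respect to $\Pp_0$ on $\F_m$.

\begin{lemma}[Stopped likelihood ratio]\label{lem:LR}
Let $\tau$ be a stopping time, let $1\le q\le2$, and put
\[
 \zeta=\tau\wedge n\wedge\inf\{m:|L_m-1|\ge1/2\}.
\]
Then $1/4\le L_\zeta\le9/4$ and
$\E_0|L_\zeta-1|^q\lesssim\E_0(\zeta/n)^q$.
\end{lemma}

\begin{proof}
We control each new observation through the posterior means of the signs, an
idea that also appears in the streaming lower bounds of \citet{dgkr}.

Put $a(z)=\varepsilon\psi_j(z)/f_0(z)$ for $z\in C_j$. Then
$f_\sigma/f_0=1+\sigma_ja$ on $C_j$, and
\[
 |a|\le\frac\varepsilon c\le\frac12,\qquad \int_{C_j}af_0=0,\qquad
 \int_{C_j}a^2f_0\le\frac{\varepsilon^2}{ck}.
\]
Let $\theta_m=\bar\E[\sigma\mid\F_m]\in[-1,1]^k$. This is a
$\bar\Pp$-martingale with $\theta_0=0$. The likelihood factorizes over the
cubes, so the signs are independent under the posterior. If $Z_{m+1}\in C_j$,
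only coordinate $j$ of $\theta_m$ changes. Writing $a=a(Z_{m+1})$, Bayes'
rule gives
\begin{equation}\label{eq:update}
 \frac{L_{m+1}}{L_m}=1+\theta_{m,j}a,\qquad
 \theta_{m+1,j}-\theta_{m,j}=\frac{a(1-\theta_{m,j}^2)}{1+\theta_{m,j}a}.
\end{equation}
The first ratio lies in $[1/2,3/2]$, and $L_m\in(1/2,3/2)$ for $m<\zeta$.
This proves the bounds on $L_\zeta$. Since $\zeta$ is bounded, $L_\zeta$ is
the density of $\bar\Pp$ with respect to $\Pp_0$ on $\F_\zeta$.

By~\eqref{eq:update}, $|\theta_{m+1}-\theta_m|\le2\varepsilon/c$. Put
$\Theta=\max_{m\le\zeta}|\theta_m|$. Applying~\eqref{eq:BDG} under $\bar\Pp$
and changing measure twice, we obtain
\[
 \E_0\Theta^{2q}\le4\,\bar\E\Theta^{2q}
 \lesssim\varepsilon^{2q}\,\bar\E\zeta^q
 \lesssim\varepsilon^{2q}\,\E_0\zeta^q .
\]
Under $\Pp_0$, the process $L$ is a martingale. On $\{m<\zeta\}$,
\[
 \E_0[(L_{m+1}-L_m)^2\mid\F_m]
 =L_m^2\sum_j\theta_{m,j}^2\int_{C_j}a^2f_0
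 \lesssim\frac{\varepsilon^2}k|\theta_m|^2 .
\]
Hence~\eqref{eq:BG} and the Cauchy--Schwarz inequality give
\[
 \E_0|L_\zeta-1|^q
 \lesssim\Bigl(\frac{\varepsilon^2}k\Bigr)^{q/2}\E_0[\zeta^{q/2}\Theta^q]
 \lesssim\Bigl(\frac{\varepsilon^4}k\Bigr)^{q/2}\E_0\zeta^q
 \lesssim\E_0(\zeta/n)^q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $q\in[1,2]$ be conjugate to $p$. The hypothesis is $r\ge\gamma q$.
Decreasing $r$ enlarges the set in the theorem, so we may take $r=\gamma q$.
In particular, $r<q$.

\emph{(a) Localization.}
For a nonnegative $\F_\tau$-measurable $F$ and $f\in\Ua$,
\[
 \E_fF=\sum_{m\ge0}\E_{\rm unif}
 \Bigl[F\,\mathbf 1\{\tau=m\}\prod_{i\le m}f(Z_i)\Bigr].
\]
By Fatou's lemma this is lower semicontinuous in $f$. So is
$\Psi(f)=\E_f\tau^r+\|\hI\|_{p,f}$; for $p=\infty$, take the supremum over
finite orders. The set in the theorem is the union of the closed sets
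$\{\Psi\le A_0\}$, $A_0\in\mathbb N$. It suffices to show that each has empty
interior. The last assertion of the theorem then follows from Baire's
theorem.

Suppose that $\Psi\le A_0$ on a nonempty relatively open set
$O\subseteq\Ua$, and take $f_1\in O$. For small $t>0$, the density
$f_0=(1-t)f_1+t$ lies in $O$. It satisfies the H\"older and pointwise
constraints strictly, because the constant density does. For small $h$, all
the perturbations $f_\sigma$ of $f_0$ lie in $O$. Therefore $\hI$ has $L^p$
norm at most $A_0$ under both $\Pp_0$ and $\bar\Pp$.

\emph{(b) Change in the mean.}
Let $a_n=\E_0((\tau\wedge n)/n)^q$ and $E=\{\tau=\zeta\}\in\F_\zeta$.
Outside $E$, either $\tau>n$ or $|L_\zeta-1|\ge1/2$. Markov's inequality and
Lemma~\ref{lem:LR} give
\[
 \Pp_0(E^c)\lesssim a_n,\qquad
 \bar\Pp(E^c)\le\tfrac94\Pp_0(E^c)\lesssim a_n .
\]
The variable $\hI\mathbf 1_E$ is $\F_\zeta$-measurable. By H\"older's
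inequality and Lemma~\ref{lem:LR},
\begin{equation}\label{eq:shift}
 \bar\E\hI-\E_0\hI
 =\E_0[\hI\mathbf 1_E(L_\zeta-1)]
 +\bar\E[\hI\mathbf 1_{E^c}]-\E_0[\hI\mathbf 1_{E^c}]
 \lesssim A_0\,a_n^{1/q}.
\end{equation}

\emph{(c) Conclusion.}
Let $h\to0$, so that $n\to\infty$. The law $\Pp_0$ is fixed,
$\E_0\tau^r<\infty$, and $q>r$. Dominated convergence gives
\[
 n^ra_n=\E_0\Bigl[(\tau\wedge n)^r
 \Bigl(\frac{\tau\wedge n}n\Bigr)^{q-r}\Bigr]\longrightarrow0 .
\]
Thus the right side of~\eqref{eq:shift} is $o(n^{-r/q})=o(n^{-\gamma})$. By
unbiasedness, its left side equals the left side of~\eqref{eq:gap}. This is a
contradiction.
\end{proof}

\section{Proofs for the unbiased estimators}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:ridge}}

\begin{proof}
The vector $\Phi$ has dimension $K\lesssim k$. Each point lies in one cube of
each of $O(\ell)$ partitions, so $|\Phi(z)|^2\lesssim\ell$. Write
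$\Phi_i=\Phi(Z_i)$, $\lambda=\ell^3$, and
$\Sigma=\int\Phi\Phi^\top d\nu$.

\emph{(a) Approximation.}
On each dyadic cube of side $2^{-l}$, let $u^{[l]}$ be the Taylor polynomial
of $u$ of degree $m_\alpha$ at a corner. Then
$|u-u^{[l]}|\lesssim2^{-l\alpha}$. For $l\ge1$, the difference
$u^{[l]}-u^{[l-1]}$ is, on each such cube, a polynomial bounded by
$C2^{-l\alpha}$. Its rescaled coefficients obey a bound of the same order, by
equivalence of norms in finite dimension. Summing these differences and
$u^{[0]}$ gives $u=\Phi^\top\vartheta+R$ with
\[
 \sup|R|\lesssim k^{-\alpha/d},\qquad
 |\vartheta|^2\lesssim\sum_{l:\,2^{ld}\le k}2^{l(d-2\alpha)}
 \lesssim\ell\,(1+k^{1-2\alpha/d}).
\]

\emph{(b) Design.}
We use the matrix Bernstein inequality \citep{tropp}. For independent
centered symmetric $K\times K$ matrices $H_i$ with $\|H_i\|\le\rho$ and
$\|\sum\E H_i^2\|\le v$, it states that
\[
 \Pp\Bigl(\Bigl\|\sum_i H_i\Bigr\|\ge x\Bigr)
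 \le2K\exp\Bigl(-\frac{x^2}{2v+2\rho x/3}\Bigr).
\]
Put $\bar A=\lambda\,\mathrm{Id}+n\Sigma$. The matrices
$\bar A^{-1/2}\Phi_i\Phi_i^\top\bar A^{-1/2}$ are positive semidefinite, have
norm at most $C\ell^{-2}$, and have means summing to at most $\mathrm{Id}$.
After centering them we may take $\rho=v=C\ell^{-2}$ and $x=1/2$. Hence the
event $\mathcal G=\{A\succeq\bar A/2\}$ fails with probability at most
$2Ke^{-c'\ell^2}$ for some $c'>0$. This decays faster than every power of
$n$. On $\mathcal G$,
\begin{equation}\label{eq:norm}
 \|\Phi^\top x\|_\nu^2\le\frac2n\,x^\top Ax\qquad(x\in\mathbb R^K).
\end{equation}

\emph{(c) Noise.}
Let $Q=A^{-1}\sum_i(W_i-u(Z_i))\Phi_i$ and
$\xi=\mathbf 1_{\mathcal G}\Phi^\top Q$. Given the $Z_i$, Hoeffding's lemma
shows that $v^\top Q$ is centered and sub-Gaussian for every vector $v$, with
variance proxy
\[
 \sum_i(v^\top A^{-1}\Phi_i)^2\le v^\top A^{-1}v .
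\]
For $v=\int w\Phi\,d\nu$, inequality~\eqref{eq:norm} gives, on $\mathcal G$,
\[
 v^\top A^{-1}v
 =\sup_{x\ne0}\frac{\langle w,\Phi^\top x\rangle^2}{x^\top Ax}
 \le\frac{2\|w\|_\nu^2}n .
\]
This proves the second bound of the lemma. For the third, expand
$\|\xi\|_\nu^2$ in an orthonormal basis of the span of $\Phi$ in $L^2(\nu)$,
which has at most $K$ elements, and use the triangle inequality in $L^{p/2}$.

Taking $v=\Phi(z)$ shows that $\xi(z)$ has variance proxy at most
$|\Phi(z)|^2/\lambda\lesssim\ell^{-2}$. Therefore
$\chi=|\xi|\,\mathbf 1\{|\xi|>\varrho-\varrho_0\}$ satisfies, for some
$c''>0$,
\[
 \E\|\chi\|_\nu^p\le\int\E\chi^p\,d\nu
 \lesssim e^{-c''\ell^2}\lesssim n^{-p}.
\]

\emph{(d) Bias.}
On $\mathcal G$ we have $\tilde u=u+\xi+b_0$, where
\[
 b_0=\Phi^\top A^{-1}\Bigl(\sum_iR(Z_i)\Phi_i-\lambda\vartheta\Bigr)-R .
\]
The matrix $(\Phi_i^\top A^{-1}\Phi_{i'})_{i,i'}$ has norm at most one, and
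$A^{-1}\preceq\lambda^{-1}\mathrm{Id}$. Using~\eqref{eq:norm} and $k\le n$,
\[
 \|b_0\|_\nu^2\lesssim\sup|R|^2+\frac{\lambda|\vartheta|^2}n
 \lesssim\ell^4\bigl(k^{-2\alpha/d}+n^{-1}\bigr)\le\bar b^2 .
\]
Define $b=\hat u-u-\xi$. Clipping is $1$-Lipschitz and moves $u+\xi$ by at
most $\chi$, since $|u|\le\varrho_0$. Thus $|b|\le|b_0|+\chi$ on
$\mathcal G$. Outside $\mathcal G$ we have $|b|\le2$. The first bound of the
lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}

\begin{proof}
Write $e_i=\hat u_i-u=b_i+\xi_i$ and $\delta=\delta(n,k)$. Since
$\bar b\ge n^{-1/2}$, Lemma~\ref{lem:ridge} gives
\begin{equation}\label{eq:e}
 n^{-1/2}\bigl\|\|e_i\|_\nu\bigr\|_p\lesssim\delta .
\end{equation}
Also $m\varrho^m\lesssim1/n\le\delta$.

\emph{(a) Products of errors.}
Let $i\ne j$, and let $w$ be a random function with $|w|\le1$ that is
independent of batches $i$ and $j$. Decompose
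\[
 \int we_ie_j\,d\nu=\langle we_j,\xi_i\rangle+\langle wb_i,\xi_j\rangle
 +\langle wb_i,b_j\rangle .
\]
For the first term, condition on everything except batch $i$ and apply the
second bound of Lemma~\ref{lem:ridge}. For the second, do the same with batch
$j$. For the third, use Cauchy--Schwarz and independence. This gives
\begin{equation}\label{eq:bilinear}
 \Bigl\|\int we_ie_j\,d\nu\Bigr\|_p
 \lesssim\frac{\bar b+\sqrt{k/n}}{\sqrt n}+\frac{\bar b}{\sqrt n}+\bar b^2
 \lesssim\delta .
\end{equation}

\emph{(b) Conditional bias.}
The polynomial $G$ is affine in each variable. Because $0<g_l\le2$, on
$[-\varrho,\varrho]^m$ we have
\[
 |G|\lesssim1,\qquad|\partial_iG|\lesssim\varrho^i,\qquad
 |\partial_i\partial_jG|\lesssim\varrho^{\max(i,j)}.
\]
In particular, $|s|\lesssim1$. Let $\mathbf v^{(i)}$ be $\hat{\mathbf u}$
with its first $i$ coordinates replaced by $u$. Replacing one coordinate at a
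time gives
\[
 G(u,\dots,u)-G(\hat{\mathbf u})
 =-\sum_j\partial_jG(\mathbf v^{(j-1)})e_j,\qquad
 \partial_jG(\mathbf v^{(j-1)})-\partial_jG(\hat{\mathbf u})
 =-\sum_{i<j}w_{ij}e_i,
\]
where $w_{ij}=\partial_i\partial_jG(\mathbf v^{(i-1)})$. The function
$w_{ij}$ involves neither $\hat u_i$ nor $\hat u_j$, and
$|w_{ij}|\lesssim\varrho^j$. Since $\E[W\mid Z]=u(Z)$,
\[
 \tilde\nu s
 =\int\Bigl(G(\hat{\mathbf u})-\sum_j\partial_jG(\hat{\mathbf u})e_j\Bigr)d\nu
 =\int G(u,\dots,u)\,d\nu-\sum_{i<j}\int w_{ij}e_ie_j\,d\nu .
\]
By~\eqref{eq:g}, the first integral on the right is $I+O(\varrho^m)$.
Now~\eqref{eq:bilinear} and $\sum_jj\varrho^j<\infty$ give
$\|\tilde\nu s-I\|_p\lesssim\delta$.

\emph{(c) Distance to the ideal score.}
For $w=\pm1$, the derivative of
$G(\mathbf v)+\sum_j\partial_jG(\mathbf v)(w-v_j)$ with respect to $v_i$ is
$\sum_{j\ne i}\partial_i\partial_jG(\mathbf v)(w-v_j)=O(i\varrho^i)$. At
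$\mathbf v=(u,\dots,u)$ this expression for the score differs from $s_*$ by
$O(m\varrho^m)$, the tails of the series for $g$ and $g'$. Therefore
\[
 |s-s_*|\lesssim\sum_ii\varrho^i|e_i|+m\varrho^m ,
\]
and~\eqref{eq:e} completes the proof.
\end{proof}

\subsection{Increments and unbiasedness}

\begin{lemma}\label{lem:inc}
Let $P\in\Pa$, $D\ge m_\alpha$ and $\delta_j=\delta(2^j,k_j)$. Then
$|\Delta_j|\lesssim1$, and $\|\Delta_j\|_p\lesssim\delta_j+\delta_{j+1}$ for
$2\le p<\infty$. If $\sum_j\delta_j<\infty$, then~\eqref{eq:est} is unbiased.
Moreover,
\begin{equation}\label{eq:moments}
 \E|\Delta_J/\omega_J|^p=\sum_{j\ge j_0}\omega_j^{1-p}\|\Delta_j\|_p^p,
 \qquad \E t_J^r=\sum_{j\ge j_0}\omega_jt_j^r .
\end{equation}
\end{lemma}

\begin{proof}
Given the training data, $\Delta_j$ is an average of $2^j$ bounded i.i.d.\
variables with mean $\tilde\nu s_{j+1}-\tilde\nu s_j$. Integrating
Bernstein's inequality bounds the conditional $L^p$ norm of its centered part
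by a constant times
\[
 2^{-j/2}\|s_{j+1}-s_j\|_{L^2(\tilde\nu)}+2^{-j}.
\]
Compare both scores with $s_*$ and both means with $I$.
Proposition~\ref{prop:score} then gives the bound on $\|\Delta_j\|_p$.

Put $I_j=\E[\tilde\nu s_j]$. Then $\E\Delta_j=I_{j+1}-I_j$ and
$|I_j-I|\lesssim\delta_j$. The first term of~\eqref{eq:est} has mean
$I_{j_0}$. If $\sum_j\delta_j<\infty$, then
$\E|\Delta_J/\omega_J|=\sum_j\E|\Delta_j|<\infty$, and the second term has
mean $\sum_{j\ge j_0}(I_{j+1}-I_j)=I-I_{j_0}$. Conditioning on $J$
gives~\eqref{eq:moments}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Part (i) for $p<\infty$.}
Take $D=m_\alpha$, and let $k_j$ be the largest power of $2^d$ not exceeding
$2^{2(1-\gamma)j}$. Since $\alpha\ge d/4$, we have $\gamma\ge1/2$ and
$k_j\le2^j$. The identity $4\alpha(1-\gamma)/d=\gamma$ and~\eqref{eq:delta}
give
\begin{equation}\label{eq:rate}
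 \delta_j\lesssim j^42^{-\gamma j}.
\end{equation}
Choose $\beta$ with $r<\beta<\gamma p/(p-1)$. Take $M=j_0=2$ and
$\omega_j\propto2^{-\beta j}$. Both series in~\eqref{eq:moments} converge,
uniformly over $\Pa$, and the first term of~\eqref{eq:est} is bounded.
Lemma~\ref{lem:inc} gives unbiasedness.

\emph{Part (i) for $p=\infty$.}
Keep $D$, $k_j$ and $M$. We split $\E\Delta_j$ into means of variables that
are surely small. Fix $\beta\in(r,\gamma)$ and a positive integer $\Lambda$
with $\Lambda/(\Lambda+1)\ge\beta$. Let $C_0$ bound all $|\Delta_j|$.

Put $t_{j,0}=t_j$. Let $\Gamma_{j,0}$ be $\Delta_j$ clipped at
$\pm t_j^{-\beta}$, and let $R_{j,0}=\Delta_j-\Gamma_{j,0}$. Apply Markov's
inequality with a moment of order greater than $2\Lambda/(\gamma-\beta)$. By
Lemma~\ref{lem:inc} and~\eqref{eq:rate}, we can choose $j_0$, independently
of $P$, such that for $i=0$ and all $j\ge j_0$,
\begin{equation}\label{eq:rare}
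 |R_{j,i}|\le C_0,\qquad\Pp(R_{j,i}\ne0)\le t_{j,i}^{-2\Lambda}.
\end{equation}
Suppose that $R_{j,i}$ is computed from $t=t_{j,i}$ pairs and
satisfies~\eqref{eq:rare}. Average $t^\Lambda$ independent copies of it,
using $t_{j,i+1}=t^{\Lambda+1}$ pairs. Let $\Gamma_{j,i+1}$ be this average
clipped at $\pm(2\Lambda+2)C_0t^{-\Lambda}$, and let $R_{j,i+1}$ be the
average minus $\Gamma_{j,i+1}$. If $R_{j,i+1}\ne0$, at least $2\Lambda+2$ of
the copies are nonzero. By a union bound this has probability at most
\[
 (t^\Lambda\,t^{-2\Lambda})^{2\Lambda+2}=t_{j,i+1}^{-2\Lambda}.
\]
Thus~\eqref{eq:rare} holds for all $i$, and $\E R_{j,i}\to0$ as $i\to\infty$.
Consequently,
\[
 \E\Delta_j=\sum_{i\ge0}\E\Gamma_{j,i},\qquad
 |\Gamma_{j,i}|\lesssim t_{j,i}^{-\beta},\qquad t_{j,i}\ge2^{j+i}.
\]
Draw $(j,i)$ with probability $\omega_{j,i}\propto t_{j,i}^{-\beta}$, and
replace the last term of~\eqref{eq:est} by $\Gamma_{j,i}/\omega_{j,i}$. The
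resulting estimator is bounded and unbiased. Its sample size has a finite
$r$th moment, since $\sum_{j,i}t_{j,i}^{r-\beta}<\infty$.

\emph{Part (ii).}
Take $D=\lfloor d/4\rfloor$, $M=j_0=2$ and $\omega_j\propto j^{-4}2^{-j}$.
Let $k_j$ be the largest power of $2^d$ not exceeding
$\max\{1,j^{-10}2^j\}$. These choices involve neither $\alpha$ nor $L_0$, and
$\E t_J\lesssim\sum_jj^{-2}<\infty$.

Given $\alpha>0$, put $\alpha'=\min\{\alpha,D+1\}$. Then
$D\ge m_{\alpha'}$, and $\Pa$ is contained in $\mathcal P_{\alpha'}$ with a
larger radius. With $\alpha'$ in place of $\alpha$,
\[
 \delta_j\lesssim j^4\bigl((j^{-10}2^j)^{-2\alpha'/d}+2^{-j}\bigr)
 +j^{-5}2^{-j/2}.
\]
This is summable, so the estimator is unbiased. If $\alpha>d/4$, then
$\alpha'>d/4$ and $\delta_j\lesssim j^{-5}2^{-j/2}$. For $p=2$, the first
series in~\eqref{eq:moments} is then at most a constant times
$\sum_jj^{-6}$.
\end{proof}

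\subsection{Proof of Theorem~\ref{thm:alloc}}\label{app:alloc}

\begin{proof}
Here $\gamma>1/2$. Take $D$ and $k_j$ as in the proof of
Theorem~\ref{thm:upper}(i). Fix $1<\beta<2\gamma$ and $1/(2\gamma)<\eta<1$,
and set
\[
 j_0=\lfloor\eta\log_2T\rfloor,\qquad
 \omega_j=(1-2^{-\beta})2^{-\beta(j-j_0)},\qquad
 M=\lfloor T-t_{j_0}-\E t_J\rfloor .
\]
Put $\epsilon_T=T^{-\eta\gamma}\log^4T$. By Lemma~\ref{lem:inc}
and~\eqref{eq:rate},
\[
 t_{j_0}+\E t_J\lesssim T^\eta\log^2T,\qquad
 \|\Delta_J/\omega_J\|_2\lesssim\epsilon_T .
\]
For large $T$, the estimator is therefore well defined and unbiased, with
$\E\tau\le T$ and $M=T-O(T^\eta\log^2T)\ge2^{j_0}$.

Write $\mathbb U(s)$ for the first term of~\eqref{eq:est} computed with a
score $s$. By~\eqref{eq:ideal},
\[
 \mathbb U(s_*)=\frac1M\sum_{i=1}^M\varphi(X_i,Y_i)
 +\frac1{M(M-1)}\sum_{i\ne i'}\bigl(1-e^{\varphi(X_i,Y_{i'})}\bigr).
\]
We have $\int e^{\varphi(x,y)}\pi_Y(y)\,dy=1$ for every $x$, and
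$\int e^{\varphi(x,y)}\mu_X(dx)=1$ for every $y$. So the second term is a
degenerate $U$-statistic with a bounded kernel, and its $L^2$ norm is
$O(1/M)$.

Given the training data, $\mathbb U(s_{j_0}-s_*)$ is a $U$-statistic of order
two with mean $\tilde\nu s_{j_0}-I$. Its variance is at most
$2\|s_{j_0}-s_*\|_{L^2(\tilde\nu)}^2/M$. By Proposition~\ref{prop:score} and
$M\ge2^{j_0}$, its unconditional $L^2$ norm is $O(\epsilon_T)$. The triangle
inequality gives
\[
 \|\hI-I\|_2\le\sqrt{V(P)/M}+C\epsilon_T .
\]
Since $V(P)\le\log^2(B/c)$ and $\epsilon_T\lesssim T^{-1/2}$, squaring yields
\[
 \Var_P\hI\le\frac{V(P)}T
 +C\bigl(T^{\eta-2}\log^2T+T^{-1/2-\eta\gamma}\log^4T\bigr).
\]
The theorem follows for any $0<\kappa<\min\{1-\eta,\ \eta\gamma-1/2\}$.
\end{proof}

\end{document}
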